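\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{On a second phase transition in general order spline regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider estimating a spline of degree $d$, with $d_0$ continuous derivatives
and at most $k$ pieces, from $n$ equispaced observations with standard Gaussian
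noise. The knots are unknown design points at least $d+1$ steps apart. Shen,
Han and Han proved that the minimax risk changes from order $\log\log n$ to
order $\log n$ when $k$ exceeds $k_0=\fl{(d+1)/(d-d_0)}+1$. Their $\log\log n$
lower bound uses a knot that approaches an endpoint. We determine how far the
rate improves when the knots keep a fixed positive distance from the endpoints.
A second transition appears at $k_1=\fl{(d+2)/(d-d_0+1)}+1$: for fixed $d$
and $k$,
\[
\inf_{\widetilde\theta}\sup_\theta\E_\theta\|\widetilde\theta-\theta\|^2\
\begin{cases}
\asymp 1, & 2\le k\le k_1,\\
\sim 2(k-k_1)\log\log n, & k_1<k\le k_0,\\
\asymp \log n, & k>k_0.
\end{cases}
\]
Least squares attains all three orders. The middle phase comes from a
construction in which small displacements of some knots imitate a singularity
that the class does not allow. Under $d$-monotonicity, which is known to remove
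the transition at $k_0$, the transition at $k_1$ remains, and the middle
formula holds for every fixed $k>k_1$.
\end{abstract}

\section{Introduction}

\subsection{Overview}
We observe
\begin{equation}\label{eq:model}
Y_i=\theta_i+\sigma\xi_i,\qquad \theta_i=f(i/n),\qquad i=1,\dots,n,
\end{equation}
where the $\xi_i$ are independent standard normal variables. The minimax risk
of a set $T\subset\R^n$ is
$R(T)=\inf_{\widetilde\theta}\sup_{\theta\in T}
\E_\theta\|\widetilde\theta-\theta\|^2$.
Let $\Theta(d,d_0,k)$ be the set of signals for which $f$ is a free-knot spline
of degree $d$ with at most $k$ pieces and $d_0\in\{-1,\dots,d-1\}$ continuous
derivatives. Here $d_0=-1$ permits jumps; Section~\ref{sec:main} gives the full
definition. Extending work of Gao, Han and Zhang \cite{GHZ} on step functions,
Shen, Han and Han \cite{SHH} proved that
\begin{equation}\label{eq:SHH}
R(\Theta(d,d_0,k))\asymp_d
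\begin{cases}
\sigma^2k\log\log(16n/k),&2\le k\le k_0,\\
\sigma^2k\log(en/k),&k>k_0,
\end{cases}
\qquad k_0=\Big\lfloor\frac{d+1}{d-d_0}\Big\rfloor+1.
\end{equation}

Their lower bound for the whole range $2\le k\le k_0$ uses a single knot, placed
at $1-2^{-\ell}$ for an unknown $\ell$. This suggests that the iterated
logarithm may be an edge effect, and that the risk may be $O(\sigma^2)$
throughout this range if the knots avoid the ends of the interval. We show that
this is true precisely up to
\begin{equation}\label{eq:k1}
k_1=\Big\lfloor\frac{d+2}{d-d_0+1}\Big\rfloor+1
\end{equation}
pieces. One always has $2\le k_1\le k_0$. For the smoothest splines
$k_1=\fl{d/2}+2$, while $k_0=d+2$.

Let $\Theta_\Delta(d,d_0,k)$ be the subclass whose inner knots are at least
$\Delta$ design steps from both endpoints, where $d+1\le\Delta\le n/3$. Put
\begin{equation}\label{eq:Lambda}
\Lambda=\max\big\{(k-1)\log\log(16n/\Delta),\ (k-k_1)\log\log(16n)\big\}.
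\end{equation}
Our main result is that, for $2\le k\le k_0$ and every $\eps>0$,
\begin{equation}\label{eq:main}
(2-\eps)\Lambda-C(d,\eps)\ \le\ \sigma^{-2}R(\Theta_\Delta(d,d_0,k))\ \le\
(2+\eps)\Lambda+C(d,\eps).
\end{equation}
For $k>k_0$ the rate in \eqref{eq:SHH} holds for every $\Delta$. The first term
in \eqref{eq:Lambda} is the edge effect, and it is bounded when
$\Delta\asymp n$. The second term does not depend on $\Delta$. Thus, in the
interior and for $k\le k_0$, \emph{the first $k_1-1$ knots have bounded cost,
and each further knot costs $(2+o(1))\sigma^2\log\log n$.} For example, the
risk for $C^2$ cubic splines with interior knots is of order $\sigma^2$ with
one or two knots. It is asymptotic to $2\sigma^2\log\log n$ with three knots
and to $4\sigma^2\log\log n$ with four. With five it is of order
$\sigma^2\log n$.

The boundary $k_1$ can also be seen without confining the knots. The original
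class $\Theta(d,d_0,k)$ has the same three orders of risk if the loss is
measured on the middle half of the design (Corollary~\ref{cor:loss}). Periodic
splines also have the transition at $k_1$, apart from one case that we leave
aside (Corollary~\ref{cor:per}).

Our second result concerns $d$-monotone splines, whose $d$-th derivative is a
non-decreasing step function. This constraint removes the transition at $k_0$
\cite{SHH}. It has no effect on the one at $k_1$: with $d_0=d-1$, formula
\eqref{eq:main} holds for $d$-monotone splines for every fixed $k\ge2$. For
$k_1<k\le n$ we also prove a lower bound of order $k\log\log(16n/k)$, uniformly
in $k$. This was left open for $d\ge3$ in \cite[Remark 3.5]{SHH}.

The first term in \eqref{eq:Lambda} has a precedent in change-point testing.
Verzelen, Fromont, Lerasle and Reynaud-Bouret \cite{VFLR} showed that one jump
at distance $\Delta$ from the ends can be detected at an energy of order
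$\sqrt{\log\log(16n/\Delta)}$. For a fixed identifiable spline, parametric
behaviour of least squares is classical \cite{Fed}, but that theory is not
uniform as knots merge. The same difficulty arises for finite mixtures. There
Gassiat and van Handel \cite{GvH} bound local covering numbers for smooth
kernels, with constants that depend on the centre of the ball, and Heinrich and
Kahn \cite{HK} show that nearly coincident atoms determine the uniform rate of
estimating the mixing measure. We know of no earlier appearance of
\eqref{eq:k1} or of the second term in \eqref{eq:Lambda}.

The two bounds need different ideas. For the lower bound we give $k_1-1$ nearby
knots large coefficients and move them slightly. To first order, each then acts
as a knot of higher multiplicity. For the upper bound, the method of \cite{SHH}
cuts the design at the true knots. Each cut creates a new endpoint, so that
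method always pays $\log\log n$. We instead show that splines with at most
$k_1-1$ interior knots form a doubling subset of $L_2$. The proof uses the
positivity of B-splines and paths of bounded semialgebraic complexity.

Sections~\ref{sec:main} and~\ref{sec:shape} state the results without and with
the shape constraint. Section~\ref{sec:tools} states two general risk bounds,
and Section~\ref{sec:upper} proves the upper bounds. The lower bounds and the
remaining proofs are in the appendices.

\subsection{Notation}
We write $x_+=\max(x,0)$ and $x_+^0=\mathbf 1_{x>0}$. The Euclidean norm is
$\|\cdot\|$ and the norm of $L_2[0,1]$ is $\|\cdot\|_2$. We also use
$\|f\|_n^2=n^{-1}\sum_{i=1}^nf(i/n)^2$, with inner product
$\langle\cdot,\cdot\rangle_n$. The \emph{grid} is $\mathbb Z/n$, and a
\emph{cell} is an interval $((i-1)/n,i/n]$. Polynomials have degree at most $d$
unless stated otherwise. For a polynomial $P$ and a union $I$ of consecutive
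cells,
\begin{equation}\label{eq:poly}
\|P\mathbf 1_I\|_n\lesssim_d\|P\mathbf 1_I\|_2,\qquad\text{and}\qquad
\|P\mathbf 1_I\|_n\asymp_d\|P\mathbf 1_I\|_2\ \text{ if $I$ has at least $d+1$ cells};
\end{equation}
see \cite[Lemma E.1]{SHH}. A \emph{cone} is a set that is invariant under
multiplication by positive scalars. Constants $c,C$ may change from line to
line. Throughout,
\[
r=d-d_0,\qquad m=k-1,\qquad m_1=k_1-1.
\]
Thus $k\le k_0$ means $mr\le d+1$, and $k\le k_1$ means $m(r+1)\le d+2$. In all
proofs $\sigma=1$.

\section{Spline regression with knots away from the boundary}\label{sec:main}

Let $\Delta$ be an integer with $d+1\le\Delta\le n/3$. The class
$\F_\Delta(d,d_0,k)$ consists of the functions
\begin{equation}\label{eq:spline}
f(x)=P(x)+\sum_{j=1}^{m'}\sum_{p=d_0+1}^dc_{jp}(x-t_j)_+^p,\qquad m'\le k-1,
\end{equation}
on $[0,1]$, where $P$ is a polynomial and the \emph{knots} $t_j$ are grid
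points with
\[
\Delta/n\le t_j\le1-\Delta/n,\qquad t_{j+1}-t_j\ge(d+1)/n.
\]
Let $\Theta_\Delta(d,d_0,k)$ be the set of their samples $(f(i/n))_{i\le n}$.
This is a finite union of subspaces. The choice $\Delta=d+1$ gives the class
$\Theta(d,d_0,k)$ of \cite{SHH}. For a closed set $T$, a least squares
estimator (LSE) $\widehat\theta(T)$ is a point of $T$ nearest to $Y$. All
results below assume $n\ge\underline n(d)$.

\begin{theorem}\label{thm:upper}
Let $T=\Theta_\Delta(d,d_0,k)$ with $2\le k\le k_0$, and let $\Lambda$ be as in
\eqref{eq:Lambda}. For all $\theta_0\in\R^n$ and $\delta,\eps>0$,
\begin{align}
\E_{\theta_0}\|\widehat\theta(T)-\theta_0\|^2
&\le(1+\delta)\min_{\theta\in T}\|\theta-\theta_0\|^2+C(d,\delta)\sigma^2\Lambda,
\label{eq:oracle}\\
R(T)&\le\sigma^2\{(2+\eps)\Lambda+C(d,\eps)\}.\label{eq:up}
\end{align}
For $k_0<k\le n$, \eqref{eq:oracle} holds with $k\log(en/k)$ in place of
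$\Lambda$.
\end{theorem}

\begin{proposition}\label{prop:lower}
Let $T=\Theta_\Delta(d,d_0,k)$. For $2\le k\le k_0$ and $\eps>0$,
\begin{equation}\label{eq:low}
R(T)\ge\sigma^2\max\{1,\ (2-\eps)\Lambda-C(d,\eps)\}.
\end{equation}
For $k_0<k\le n$, we have $R(T)\ge c(d)\sigma^2k\log(en/k)$.
\end{proposition}

The theorem is proved in Section~\ref{sec:upper} and the proposition in
Appendix~\ref{app:lower}. The next two results are proved in
Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:loss}
For the unrestricted class,
\[
\inf_{\widetilde\theta}\sup_{\theta\in\Theta(d,d_0,k)}
\E_\theta\sum_{n/4<i\le3n/4}(\widetilde\theta_i-\theta_i)^2\asymp_d
\begin{cases}
\sigma^2,&2\le k\le k_1,\\
\sigma^2\log\log(16n),&k_1<k\le k_0,\\
\sigma^2k\log(en/k),&k_0<k\le n.
\end{cases}
\]
\end{corollary}

\begin{corollary}\label{cor:per}
Let $T$ be the set of samples of $1$-periodic splines of degree $d$ and
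smoothness $d_0$ that have at most $k-1$ knots per period, on the grid and at
least $d+1$ cells apart. Let $2\le k\le k_0$, and replace $\Lambda$ by
$1+(k-k_1)_+\log\log(16n)$. Then \eqref{eq:oracle} and \eqref{eq:up} hold. If
$(d,d_0,k)\ne(1,0,3)$, then \eqref{eq:low} holds too.
\end{corollary}

\begin{remark}\label{rem:mild}
The middle phase does not need large signals or knots a few cells apart. Fix
$\gamma\in(0,1/(10d+10)]$. The splines that give the lower bound
$(2-\eps)(k-k_1)\sigma^2\log\log n$ have knots in $[1/3,2/3]$ that are at least
$n^{-\gamma}/2$ apart. All their coefficients in \eqref{eq:spline} are
$o(\sigma)$.
\end{remark}

\begin{remark}
The constant in \eqref{eq:up} is obtained through the minimax theorem. For the
LSE we claim only the order of the risk.
\end{remark}

We end with a count that explains \eqref{eq:k1}. A nonzero compactly supported
spline of degree $d$ needs $d+2$ knots, counted with multiplicity. Each knot in
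\eqref{eq:spline} has multiplicity $r$, so the class contains such a bump when
$mr\ge d+2$. This is the condition $k>k_0$. However, the risk depends on
\emph{differences} of nearby signals, and differentiating \eqref{eq:spline} in
$t_j$ raises the multiplicity of $t_j$ to $r+1$. Suppose that $m-1$ knots move
in this way and that the position of the last knot sets the width of the bump.
Then a difference can be a bump of any prescribed width and height as soon as
\begin{equation}\label{eq:dof}
(m-1)(r+1)+r\ge d+2.
\end{equation}
This is the condition $k>k_1$. Table~\ref{tab} lists some values.

\begin{table}[ht]\centering
\begin{tabular}{c|cccccccc}
$(d,d_0)$&$(0,-1)$&$(1,0)$&$(2,1)$&$(3,1)$&$(3,2)$&$(4,3)$&$(5,3)$&$(5,4)$\\\hline
$k_1$&2&2&3&2&3&4&3&4\\
$k_0$&2&3&4&3&5&6&4&7
\end{tabular}
\caption{The two transition boundaries, in numbers of pieces.}\label{tab}
\end{table}

\section{Splines with shape constraint}\label{sec:shape}

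Let $\F^*_\Delta(d,k)$ consist of the members of $\F_\Delta(d,d-1,k)$ with all
$c_{jd}\ge0$, and let $\Theta^*_\Delta(d,k)$ be the set of their samples. For
$d=0$ these are non-decreasing step functions, and for $d=1$ they are convex
piecewise linear functions. Here $r=1$ and $k_1=\fl{d/2}+2$.

\begin{theorem}\label{thm:shape}
Let $T=\Theta^*_\Delta(d,k)$.
\begin{enumerate}
\item[(i)] For every $k\ge2$, the bounds \eqref{eq:oracle}, \eqref{eq:up} and
\eqref{eq:low} hold, with constants that may also depend on $k$.
\item[(ii)] For $k_1<k\le n$, we have $R(T)\asymp_d\sigma^2k\log\log(16n/k)$.
\end{enumerate}
\end{theorem}

The upper bound in (ii) is due to \cite[Theorem 3.4]{SHH}, where it is proved
for the largest of these classes, $\Delta=d+1$. The other assertions are proved
in Section~\ref{sec:upper} and Appendix~\ref{app:lower}.

\section{Two general risk bounds}\label{sec:tools}

Let $T$ be a subset of a normed space and let $0<\eps<1$. Define $N(T,\eps)$ as
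the least $N$ such that, for every $D>0$, every subset of $T$ of diameter at
most $D$ is covered by $N$ sets of diameter at most $\eps D$. This quantity is
monotone in $T$ and subadditive over unions. It satisfies
$N(T,\eps\eps')\le N(T,\eps)N(T,\eps')$. If $N(T,1/2)$ is finite, $T$ is called
\emph{doubling}.

\begin{lemma}\label{lem:up}
Let $T\subset\R^n$ be closed, with at least two points, and let $\sigma=1$.
\begin{enumerate}
\item[(i)] For all $\theta_0\in\R^n$ and $\delta>0$,
\[
\E_{\theta_0}\|\widehat\theta(T)-\theta_0\|^2\le
(1+\delta)\min_{\theta\in T}\|\theta-\theta_0\|^2+C(\delta)\log N(T,1/2).
\]
\item[(ii)] Suppose that $\Lambda\ge1$ and that $N(T,u)\le A(u)e^\Lambda$ for
all $u\in(0,1)$, for some finite function $A$. Then
$R(T)\le(2+\eps)\Lambda+C(A,\eps)$ for every $\eps>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:low}
Let $T\subset\R^n$ be a closed cone, $\sigma=1$, $0<\eps\le1/2$ and $M\ge2$.
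Let $v_{i,\ell}$, for $i\le q$ and $\ell\le M$, be vectors whose Gram matrix
has all eigenvalues in $[1-\eps,1+\eps]$. Fix $\theta^\circ\in\R^n$ and
consider the $M^q$ points $\theta^\circ+\sum_{i\le q}v_{i,\ell_i}$.
\begin{enumerate}
\item[(i)] If they all lie in $T$, then $R(T)\ge cq\log M$ for a universal
$c>0$.
\item[(ii)] If they all lie within distance $1/M$ of $T$ and
$M\ge M_0(q,\eps)$, then $R(T)\ge(2-5\eps)q\log M$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:up}(i) is a standard instance of the local entropy method of
Le Cam and Birg\'e \cite{LC,Bir}. Part (ii) uses the identity of Guo, Shamai
and Verd\'u \cite{GSV}. Lemma~\ref{lem:low} adapts the spike priors of sparse
estimation \cite{DJHS,Joh}. Both lemmas are proved in Appendix~\ref{app:tools}.

\section{Proof of the upper bounds}\label{sec:upper}

\subsection{Proof outline}

\subsubsection{Piecewise linear case}
Take $d=1$ and $d_0=0$. A spline with one interior knot is determined by its
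two lines. The $L_2$ distance between two such splines is comparable to the
distance between their pairs of lines, so the class is doubling. With two knots
this fails. For $A$ large, the spline
\[
A(x-a+\beta/A)_+-(\beta/H)(x-a+\beta/A)_++(\beta/H)(x-a-H)_+
\]
differs from $A(x-a)_+$ by approximately
$\beta(1-(x-a)/H)\mathbf 1_{(a,a+H]}(x)$. With $\beta=H^{-1/2}$ and widely
separated values of $H$, these differences are nearly orthogonal and have about
the same norm.

\subsubsection{General case}
Consider a path of splines with $m_1$ knots. Its velocity is a spline of total
multiplicity $m_1(r+1)\le d+2$. Such a spline is controlled by its two end
polynomials, apart from at most one B-spline term. The B-spline is
non-negative, so one monotone functional controls the motion in that direction.
This gives the doubling property (Proposition~\ref{prop:doubling}). With more
knots, we show that only runs of $m_1+1$ consecutive knots carry a free scale
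in the interior. There are $m-m_1=k-k_1$ such runs.

\subsection{Reduction to covering numbers}

\begin{proposition}\label{prop:cover}
Let $\F$ be $\F_\Delta(d,d_0,k)$ with $2\le k\le k_0$, or $\F^*_\Delta(d,k)$
with $k\ge2$. Then, in $L_2[0,1]$, $N(\F,\eps)\le C(d,k,\eps)e^\Lambda$.
\end{proposition}

\begin{lemma}\label{lem:transfer}
If $T$ is the set of samples of such a class $\F$, then
$N(T,\eps)\le C(d,k)N(\F,c(d)\eps)$.
\end{lemma}

\begin{proof}
Take a subset of $T$ of $\|\cdot\|_n$-diameter at most $D$. Choose a generating
spline for each member, and call one of them $f_\circ$. Group the splines by
which of their knots lie within $(2d+1)/n$ of a knot of $f_\circ$, so that two
splines in a group have the same knots in that region. There are at most
$2^{(4d+3)m}$ groups.

Let $f,g$ be in one group. Fix a cell $I$, and let $U$ be the union of $I$ and
the (at most) $d$ cells on each side of it. Every piece of $f$ has at least
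$d+1$ cells. Hence $I$ lies in a block of $d+1$ cells that is contained in $U$
and in one piece of $f$. If $U$ contains a knot of $f_\circ$, then $f$ and $g$
have the same knots in $U$, so $f-g$ is a polynomial on this block. Otherwise
$f-f_\circ$ is a polynomial on this block, and $g-f_\circ$ is a polynomial on
the corresponding block for $g$. Apply \eqref{eq:poly} and sum over $I$. Since
the sets $U$ have bounded overlap, we get $\|f-g\|_2\le C(d)D$.

Now cover each group in $L_2$. For all $f,g\in\F$ the difference $f-g$ is a
polynomial on each cell, so $\|f-g\|_n\le C(d)\|f-g\|_2$. The lemma follows.
\end{proof}

Proposition~\ref{prop:cover} and Lemmas~\ref{lem:transfer} and~\ref{lem:up}
give Theorem~\ref{thm:upper} for $k\le k_0$, since $k_0\le d+2$ and
$\Lambda\ge1$. They also give the upper bounds in Theorem~\ref{thm:shape}(i).
For $k_0<k\le n$, the set $T$ is a union of at most $(en/k)^k$ subspaces of
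dimension at most $k(d+1)$. Hence $\log N(T,1/2)\lesssim_dk\log(en/k)$, and
Lemma~\ref{lem:up}(i) applies. It remains to prove
Proposition~\ref{prop:cover}.

\subsection{Groundwork}

Fix $0<\eta<1/2$. Let $\cS_\eta(j)$ be the set of functions \eqref{eq:spline}
with at most $j$ knots, which may now be arbitrary real points of
$[\eta,1-\eta]$. Let $\cS^*_\eta$ be the corresponding $d$-monotone class, with
any finite number of knots. Suppose that $g$ is a polynomial on $[0,\eta]$ and
on $(1-\eta,1]$. We write $\pi(g)\in\R^{2d+2}$ for the coefficients of these
two polynomials. Then
\begin{equation}\label{eq:ends}
\|\pi(g)\|\le C(d,\eta)\|g\|_2.
\end{equation}

Consider \emph{nodes} $\nu_0,\dots,\nu_{\mu-1}$, with no value repeated more
than $d+1$ times. A \emph{spline with these nodes} is a function
\[
g(x)=P(x)+\mathcal D\big[(x-\cdot)_+^d\big].
\]
Here $\mathcal D$ is a linear combination of functionals
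$\phi\mapsto\phi^{(l)}(t)$, where $t$ is a node and $l$ is less than its
multiplicity. Thus a node $t$ of multiplicity $\kappa$ contributes the terms
$(x-t)_+^p$ with $d-\kappa<p\le d$. We use the following standard facts
\cite{dB}. If the smallest of $d+2$ nodes is $a$ and the largest is $a+H$, the
\emph{B-spline}
\begin{equation}\label{eq:B}
B(x)=(-1)^{d+1}H\,[\nu_0,\dots,\nu_{d+1}](x-\cdot)_+^d
\quad\text{satisfies}\quad
0\le B\le\mathbf 1_{(a,a+H]},\quad\int B=\frac H{d+1}.
\end{equation}
The square brackets denote a divided difference.

\begin{lemma}\label{lem:newton}
Let $g$ be a spline with $\mu\le d+2$ nodes in $[\eta,1-\eta]$. Then
$g=u+\lambda e$, where $e\ge0$, and the supremum norm and total variation of
$u$ on $[0,1]$ are at most $C(d)\|\pi(g)\|$. If $\mu\le d+1$, then $\lambda=0$.
If $\mu=d+2$, then
$\lambda=(-1)^{d+1}\mathcal D\big[\prod_{i\le d}(\cdot-\nu_i)\big]$.
\end{lemma}

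\begin{proof}
Put $\omega_j(t)=\prod_{i<j}(t-\nu_i)$. Newton's interpolation formula gives
$\mathcal D\phi=\sum_{j<\mu}\mathcal D[\omega_j]\,[\nu_0,\dots,\nu_j]\phi$.
Therefore
\[
g=P+\sum_{j<\mu}\gamma_je_j,\qquad\gamma_j=(-1)^j\mathcal D[\omega_j],\qquad
e_j(x)=(-1)^j[\nu_0,\dots,\nu_j](x-\cdot)_+^d.
\]
For $j\le d$, the Hermite--Genocchi formula gives
$e_j(x)=\binom dj\E(x-X_j)_+^{d-j}$ for a random variable $X_j$ with values in
$[\eta,1-\eta]$. So $e_j$ is non-decreasing, vanishes on $[0,\eta]$, and is at
most $\binom dj$ on $[0,1]$. On $(1-\eta,1]$ it is a polynomial of degree
$d-j$, with leading coefficient $\binom dj$ and all coefficients bounded by
$C(d)$. By \eqref{eq:B}, $e_{d+1}$ is non-negative and vanishes on both end
intervals.

The left end polynomial of $g$ is thus $P$. The difference of the two end
polynomials determines the $\gamma_j$ with $j\le d$ through a triangular system
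with bounded entries and diagonal entries at least one. Hence these $\gamma_j$
are bounded by $C(d)\|\pi(g)\|$. Take $u$ to be $P$ plus the terms with
$j\le d$.
\end{proof}

\begin{lemma}\label{lem:compact}
The $L_2$ unit ball of $\cS^*_\eta$ is totally bounded. So is that of
$\cS_\eta(m)$ if $mr\le d+1$.
\end{lemma}

\begin{proof}
It suffices to bound the supremum norm and the total variation on these balls.
For $\cS_\eta(m)$ use Lemma~\ref{lem:newton} and \eqref{eq:ends}. For
$g=P+\sum_jc_j(x-t_j)_+^d$ with all $c_j\ge0$, the sum $\sum_jc_j$ is the
difference of two coordinates of $\pi(g)$. So \eqref{eq:ends} bounds both $P$
and $\sum_j|c_j|$.
\end{proof}

We also need a fact about semialgebraic sets. Using paths of bounded complexity
to estimate distances is a standard device in tame geometry; see \cite{YC}.

\begin{lemma}\label{lem:paths}
Let $(E_y)$ be a semialgebraic family of subsets of a Euclidean space. Let
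$F_1,\dots,F_l$ be polynomials in $(z,\dot z)$ of any degree. There is a $K$,
independent of $y$, such that each $E_y$ is a union of at most $K$ sets with
the following property. Any two points of the set are joined inside it by a
continuous path $z(\tau)$ made of at most $K$ arcs. In the interior of each arc
the path is $C^1$ and every $F_i(z(\tau),z'(\tau))$ has constant sign (possibly
zero).
\end{lemma}

\begin{proof}
We use cell decomposition, piecewise differentiability and uniform finiteness
for semialgebraic sets \cite[Chapters 3 and 7]{vdD}. Take a cylindrical
decomposition of $\{(y,z):z\in E_y\}$, with the coordinates $y$ first. For each
set of the decomposition, rescaling one coordinate at a time maps every
nonempty fibre homeomorphically onto an open cube or a point. This map is
semialgebraic jointly in $(y,z)$. The preimages of line segments form a
semialgebraic family of continuous paths, indexed by $y$ and the two endpoints.

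Call a time exceptional if it has no neighbourhood on which the path is $C^1$
and all the signs are constant. Each path has finitely many exceptional times.
These finite sets form a semialgebraic family, so their sizes are bounded.
\end{proof}

\subsection{Key estimate}

\begin{proposition}\label{prop:doubling}
In $L_2[0,1]$, $N(\cS_\eta(m_1),\eps)\le C(d,\eta,\eps)<\infty$.
\end{proposition}

\begin{proof}
Constants depend only on $d$ and $\eta$. The class is a cone, so it suffices to
treat a ball $\{f\in\cS_\eta(m_1):\|f-f_\circ\|_2\le1\}$ with
$f_\circ\in\cS_\eta(m_1)$. For $0<\delta<1$ we cover it by $C\delta^{-2d-3}$
sets of diameter at most $C\sqrt\delta$.

\medskip\noindent\textbf{Case 1: $r=d+1$.} Here $m_1=1$ and
$f=P+Q\mathbf 1_{x>t}$ for polynomials $P,Q$. By \eqref{eq:ends}, the ball
splits into $C\delta^{-2d-2}$ groups, in each of which $\pi(f)$ ranges over a
cube of side $\delta$. Take the polynomials $\bar P,\bar Q$ of one member of a
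group. A member with knot $t$ is within $C\delta$ of
$g_t=\bar P+\bar Q\mathbf 1_{x>t}$. Moreover,
$\|g_t-g_{t'}\|_2^2=|G(t)-G(t')|$, where $G(t)=\int_0^t\bar Q^2$. So the values
$G(t)$ that occur in the group lie in an interval of length $C$. Cut this
interval into pieces of length $\delta$.

\medskip\noindent\textbf{Case 2: $r\le d$.} Write $f_z$ for the function
\eqref{eq:spline} with parameter $z=(P,c,t)$, where
$\eta\le t_1<\dots<t_{m_1}\le1-\eta$. Zero coefficients are allowed, so every
member of the class has this form. Put $\psi(a)=a|a|$ and
\[
\Phi(f)=\int_0^1\psi(f-f_\circ).
\]
On the ball, the map $f\mapsto(\pi(f-f_\circ),\Phi(f))$ takes values in
$[-C,C]^{2d+3}$. Cut this cube into $C\delta^{-2d-3}$ cubes of side $\delta$.
Let $E_y$ be the set of $z$ such that $f_z$ is in the ball and is mapped into a
given small cube. The index $y$ consists of $\delta$, the corner of the small
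cube and the parameter of $f_\circ$.

The family $(E_y)$ is semialgebraic. Indeed, $[0,1]$ splits into a bounded
number of intervals on each of which $f_z-f_\circ$ is a polynomial that does
not change sign. Given the order of the knots and the signs, $\Phi(f_z)$ and
$\|f_z-f_\circ\|_2^2$ are polynomial expressions in the parameters and the
endpoints of these intervals. The Tarski--Seidenberg theorem eliminates the
endpoints.

All exponents in \eqref{eq:spline} are at least one, so $z\mapsto f_z$ is a
$C^1$ map into $L_2$. Its derivative in the direction $\dot z$ is
\[
\dot f=\dot P+\sum_{j,p}\big\{\dot c_{jp}(x-t_j)_+^p
-p\,c_{jp}\dot t_j(x-t_j)_+^{p-1}\big\}.
\]
This is a spline whose nodes are the $t_j$, each repeated $r+1\le d+1$ times.
There are $m_1(r+1)\le d+2$ nodes. Lemma~\ref{lem:newton} therefore gives
\begin{equation}\label{eq:velocity}
\dot f=u+\lambda e,\qquad e\ge0,\qquad\|u\|_2\le C\|\pi(\dot f)\|.
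\end{equation}
The number $\lambda$ and the coordinates of $\pi(\dot f)$ are polynomial
functions of $(z,\dot z)$. Apply Lemma~\ref{lem:paths} with these functions.
The resulting $K$ does not depend on $\delta$ or $f_\circ$.

Let $f$ and $g$ be the splines at two interior points of one arc. Integrating
\eqref{eq:velocity} along the arc gives
\[
g=f+U+V,\qquad U=\int u\,d\tau,\qquad V=\int\lambda e\,d\tau.
\]
Along the arc, each coordinate of $\pi(f_{z(\tau)})$ is monotone and stays in
an interval of length $\delta$. Its derivative is the corresponding coordinate
of $\pi(\dot f)$. Hence $\|U\|_2\le C\delta$. Since $\lambda$ has constant
sign, so does the function $V$. Now $\psi$ is increasing and
$|\psi(a+v)-\psi(a)|\ge v^2/2$ for all real $a,v$. Therefore
\begin{align*}
\tfrac12\|V\|_2^2\le|\Phi(g)-\Phi(f+U)|
&\le|\Phi(g)-\Phi(f)|+|\Phi(f)-\Phi(f+U)|\\
&\le\delta+\|U\|_2\big(2\|f-f_\circ\|_2+\|U\|_2\big)\le C\delta.
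\end{align*}
Thus $\|g-f\|_2\le C\sqrt\delta$. By continuity the same holds for the
endpoints of the arc. Each of the at most $K$ parts of $E_y$ therefore gives a
set of splines of diameter at most $CK\sqrt\delta$.
\end{proof}

\subsection{Main proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Constants may depend on $d$ and $k$. Let $S\subset\F$ have diameter at most
$D$. Fix a representation \eqref{eq:spline} of each member, and fix
$f_\circ\in S$. Put $L_\Delta=\log(16n/\Delta)$ and $L=\log(16n)$, so that
$e^\Lambda=\max\{L_\Delta^m,L^{m-m_1}\}$. This is increasing in $m$. After
splitting $S$ by the number of knots, we may therefore assume that every
$f\in S$ has exactly $m$ knots $t_1<\dots<t_m$.

\medskip\noindent\textbf{Step 1: an interval for each knot.} For a knot $t$ of
$f$, define:
\begin{itemize}
\item $b(t)=\min(t,1-t)$;
\item $w(t)$, the distance from $t$ to the nearest knot of $f_\circ$;
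\item $v(t)$, the least $v$ such that $[t-v,t+v]$ contains at least $m_1+1$
knots of $f$.
\end{itemize}
The last two may be infinite. Put
\[
\rho(t)=\min\big\{b(t)/2,\ \max(w(t),v(t))\big\}.
\]
This is positive because $m_1\ge1$. Let $Q_j$ be the half-open dyadic interval
that contains $t_j$ and has length in $(\rho(t_j)/8,\rho(t_j)/4]$. Its
concentric triple $3Q_j$ lies within distance $\rho(t_j)/2$ of $t_j$. So
$3Q_j\subset[0,1]$, and
\begin{equation}\label{eq:alt}
3Q_j\text{ contains no knot of $f_\circ$, or it contains at most $m_1$ knots of $f$.}
\end{equation}

\noindent\textbf{Step 2: the list $(Q_1,\dots,Q_m)$ takes at most $Ce^\Lambda$
values.} Call a knot $t$ \emph{clustered} if $\max(w(t),v(t))<b(t)/2$. If $t_j$
is not clustered, then $|Q_j|\asymp b(t_j)\ge\Delta/n$, which leaves at most
$CL_\Delta$ choices for $Q_j$. The splines with no clustered knot thus give at
most $CL_\Delta^m$ lists.

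Suppose now that $f$ has a clustered knot. Consider the runs
$W_i=\{t_i,\dots,t_{i+m_1}\}$ for $1\le i\le m-m_1$. Choose a knot $a_i$ of
$f_\circ$ that minimizes $\rho_i=\max_{t\in W_i}|t-a_i|$. Since
$1/(2n)\le\rho_i\le1$, the \emph{label} $(a_i,\fl{\log_2\rho_i})$ of the run
takes at most $CL$ values.

For each clustered knot $t_j$, select a run $W_i$ that contains $t_j$ and lies
within distance $v(t_j)$ of it. Then
\[
\rho_i\le w(t_j)+v(t_j),\qquad w(t_j)\le\rho_i,\qquad v(t_j)\le2\rho_i.
\]
Hence $|Q_j|\asymp\rho_i$, and also $|t_j-a_i|\le\rho_i$. So the label of $W_i$
determines $Q_j$ up to $C$ choices. Next let $t_{j'}\in W_i$ be a knot that is
not clustered. We have $|t_{j'}-t_j|<b(t_j)/2$, so
$|Q_{j'}|\asymp b(t_{j'})\asymp b(t_j)$. Since $b(t_j)$ is comparable to the
distance from $Q_j$ to $\{0,1\}$, the interval $Q_j$ determines $Q_{j'}$ up to
$C$ choices.

There are at most $C$ ways to specify the indices of the clustered knots and of
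their selected runs. If $q\ge1$ distinct runs are selected, their union has at
least $m_1+q$ knots, including all the clustered ones. The number of lists is
then at most $CL^qL_\Delta^{m-m_1-q}\le CL^{m-m_1}$.

\medskip\noindent\textbf{Step 3: covering for a fixed list.} Divide each outer
third of $3Q_j$ into $m+1$ equal parts. On each side, choose a part with no
knot of $f$ in its interior. Let $J_j\supset Q_j$ be the smallest interval
containing both chosen parts. These choices multiply the count in Step 2 by at
most $(m+1)^{2m}$.

Fix all the $Q_j$ and $J_j$, and consider the corresponding members $f$ of $S$.
After $J_j$ is rescaled to $[0,1]$, the knots of $f$ inside it lie in
$[\eta,1-\eta]$, where $\eta=1/(3m+3)$. There are two cases.
\begin{itemize}
\item If $3Q_j$ contains a knot of $f_\circ$, then by \eqref{eq:alt} the
restrictions $f|_{J_j}$ lie in a rescaled copy of $\cS_\eta(m_1)$.
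Proposition~\ref{prop:doubling} applies.
\item Otherwise $f_\circ$ is a polynomial on $J_j$. The functions
$(f-f_\circ)|_{J_j}$ then have norm at most $D$ and lie in a rescaled copy of
$\cS_\eta(m)$, with $mr\le d+1$, or of $\cS^*_\eta$. Lemma~\ref{lem:compact}
applies.
\end{itemize}
In both cases the restrictions to $J_j$ are covered by $C(\eps)$ sets of
diameter $\eps D/\sqrt{2m+1}$. The same is true on each of the at most $m+1$
intervals that form the complement of $\bigcup_jJ_j$, because $f$ is a
polynomial there. Intersecting these covers gives $C(\eps)$ sets of diameter at
most $\eps D$. Together with Step 2, this proves the proposition.
\end{proof}

\appendix

\section{Proof of lower bounds}\label{app:lower}

Every class considered contains the constant signals, so its minimax risk is at
least one.

Let $B$ be a B-spline \eqref{eq:B} whose distinct nodes are grid points at
least $d+1$ cells apart. By \eqref{eq:poly} and \eqref{eq:B},
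$\|B\|_n^2\asymp_d\|B\|_2^2\asymp_dH$. So $\varphi=\pm B/\|B\|_n$ is supported
on $nH$ cells and is bounded by $C(d)H^{-1/2}$. Now let $\varphi_\ell$ be any
functions of unit $\|\cdot\|_n$-norm with these two properties for
$H=H_\ell=K^\ell H_0$. Then
\begin{equation}\label{eq:gram}
|\langle\varphi_\ell,\varphi_{\ell'}\rangle_n|\le C(d)K^{-|\ell-\ell'|/2}.
\end{equation}
Fix $\eps\le1/2$ and a large integer $K=K(d,\eps)$. By Gershgorin's theorem,
the Gram matrix of the vectors $n^{-1/2}(\varphi_\ell(i/n))_{i\le n}$ has all
eigenvalues in $[1-\eps,1+\eps]$. We apply Lemma~\ref{lem:low} to vectors of
this form.

\subsection{A fixed number of pieces}\label{app:fixed}
We prove \eqref{eq:low} for $\Theta_\Delta(d,d_0,k)$ and $\Theta^*_\Delta(d,k)$
together. Constants may depend on $d,k,\eps$ and the number $\gamma$ below. The
two terms of $\Lambda$ are treated separately.

\medskip\noindent\textbf{The boundary term.} We may assume that $n/\Delta$ is
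large, since otherwise this term is absorbed by $C$. Let
$H_\ell=K^\ell\Delta/n$ for $1\le\ell\le mM$, where $M$ is the largest integer
with $H_{mM}\le1/2$. Let $\varphi_\ell$ be the normalization of
$(x-1+H_\ell)_+^d$. These functions satisfy \eqref{eq:gram}. Split the indices
into $m$ groups of size $M$. Any sum with one term from each group lies in
$\F^*_\Delta(d,k)\subset\F_\Delta(d,d_0,k)$. Lemma~\ref{lem:low}(ii) gives
\[
R(T)\ge(2-5\eps)\,m\log\log(16n/\Delta)-C.
\]

\noindent\textbf{The interior term.} We may assume that $q=k-k_1\ge1$ and that
$n$ is large. Fix $0<\gamma\le1/(10d+10)$, and put $s=d_0+1$ and
$h=\lceil n^{1-\gamma}\rceil/n$. Define \emph{anchors} $a_j$ and candidate
knots $t_\ell$ by
\[
a_j=\frac{\fl{n/2}}n+(j-1)h\quad(1\le j\le m_1),\qquad
t_\ell=a_1+H_\ell,\quad H_\ell=K^\ell m_1h\quad(1\le\ell\le qM).
\]
Here $M$ is the largest integer with $H_{qM}\le1/8$, so $M\asymp\log n$.

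By the definition of $m_1$, we have $m_1(r+1)+r\ge d+2$. For each $\ell$ we can
therefore choose $d+2$ nodes, including $a_1$ and $t_\ell$, that use each
anchor at most $r+1$ times and $t_\ell$ at most $r$ times. Let $\varphi_\ell$
be the normalized B-spline with these nodes. Choose its sign so that the
coefficient of $(x-t_\ell)_+^d$ is non-negative.

Split the indices into $q$ groups of size $M$. Pick one index $\ell_i$ from
each group, and put $g=\sum_{i\le q}\varphi_{\ell_i}$. Then
\begin{equation}\label{eq:g}
g(x)=\sum_{j\le m_1}\Big\{\alpha_j(x-a_j)_+^{s-1}
+\sum_{p=s}^d\beta_{jp}(x-a_j)_+^p\Big\}
+\sum_{i\le q}\sum_{p=s}^d\beta'_{ip}(x-t_{\ell_i})_+^p.
\end{equation}
If $s=0$, the terms with $\alpha_j$ are absent, because no node is repeated
more than $d+1$ times. Distinct nodes are at least $h$ apart. By the recursion
for divided differences, all coefficients in \eqref{eq:g} are bounded by
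$Ch^{-d-1}\le Cn^{1/10}$.

The terms with $\alpha_j$ are too rough for the class. We produce them by
moving the anchors. Put
\[
A=n^{2/5},\qquad f_\circ(x)=A\sum_{j\le m_1}(x-a_j)_+^s.
\]
If $s\ge1$, let $\delta_j$ be a grid point nearest to $\alpha_j/(sA)$. If
$s=0$, let $\delta_j=0$. Then $|\delta_j|\le Cn^{-3/10}=o(h)$. Define
\begin{equation}\label{eq:f}
f(x)=\sum_{j\le m_1}\Big\{A(x-a_j+\delta_j)_+^s
+\sum_{p=s}^d\beta_{jp}(x-a_j+\delta_j)_+^p\Big\}
+\sum_{i\le q}\sum_{p=s}^d\beta'_{ip}(x-t_{\ell_i})_+^p.
\end{equation}
This spline has $m_1+q=k-1$ knots. They are grid points in $[1/3,2/3]$ and are
at least $h/2$ apart. Hence $f\in\F_\Delta(d,d_0,k)$. If $d_0=d-1$, then also
$f\in\F^*_\Delta(d,k)$, since $A+\beta_{jd}>0$ and $\beta'_{id}\ge0$.

If $s=0$, then $f=f_\circ+g$. For $p\ge1$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\big\|(\cdot-a+\delta)_+^p-(\cdot-a)_+^p-p\delta(\cdot-a)_+^{p-1}\big\|_2
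\le C|\delta|^{3/2}.
\end{equation}
Indeed, for $p=1$ the error is at most $|\delta|$ and is supported on an
interval of length $|\delta|$. For $p\ge2$ it is uniformly $O(\delta^2)$. So
for $s\ge1$,
\[
\|f-f_\circ-g\|_2\le
C\max_j\big\{A|\delta_j|^{3/2}+A/n+n^{1/10}|\delta_j|\big\}\le Cn^{-1/20}.
\]
The three terms come from linearization, from rounding $\delta_j$ to the grid,
and from shifting the terms with $\beta_{jp}$. The function $f-f_\circ-g$ is a
polynomial on every cell. By \eqref{eq:poly},
$\|f-f_\circ-g\|_n\le Cn^{-1/20}\le1/M$. Apply Lemma~\ref{lem:low}(ii) with
$\theta^\circ=n^{-1/2}(f_\circ(i/n))_{i\le n}$. It gives
\[
R(T)\ge(2-5\eps)(k-k_1)\log\log(16n)-C.
\]
Renaming $\eps$ proves \eqref{eq:low}. The prior in Lemma~\ref{lem:low} can be
taken on the splines \eqref{eq:f} multiplied by a factor of order
$\sqrt{\log\log n/n}$. This justifies Remark~\ref{rem:mild}.\qed

\subsection{A growing number of pieces}
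Constants now depend only on $d$, and we take $\eps=1/2$. Given an integer
$2\le\kappa\le d+2$ with $\kappa<k\le n$, put
$q=\min\{\fl{(k-1)/\kappa},\fl{n/C_1}\}$ for a large $C_1=C_1(d)$. Then
$q\asymp k$. Place $q$ blocks of $\fl{n/(4q)}$ cells in $[1/3,2/3]$, with at
least $d+1$ cells between blocks.

For the second part of Proposition~\ref{prop:lower}, take $\kappa=k_0$. Since
$k_0\le d+2\le k_0r$, there is a B-spline with $k_0$ distinct nodes, spaced
$d+1$ cells apart, each of multiplicity at most $r$. Each block holds
$M\ge\max(2,cn/k)$ grid translates of it whose supports are $d+1$ cells apart.
These are orthogonal, and any sum with one from each block lies in
$\F_\Delta(d,d_0,k)$. Lemma~\ref{lem:low}(i) gives $R(T)\gtrsim k\log(en/k)$.

For Theorem~\ref{thm:shape}(ii), the range $k_1<k\le d+2$ follows from
\eqref{eq:low}. For $k\ge d+3$, take $\kappa=d+2$. At the left end of each
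block place $d+1$ anchors, spaced $d+1$ cells apart. Consider the B-splines
with simple nodes at these anchors and at one further point of the block,
$K^\ell(d+1)^2$ cells from the first anchor, where $\ell\ge1$. There are
$M\ge\max(2,c\log(en/k))$ of them in each block. Normalize them, with the sign
that makes the coefficient at the further point positive. Their Gram matrix is
controlled by \eqref{eq:gram} within a block, and different blocks are
orthogonal.

Let $f_\circ=A\sum_a(x-a)_+^d$, where $a$ runs over all anchors. For $A$ large
enough, $f_\circ$ plus one of these functions from each block is $d$-monotone.
It has $q(d+2)\le k-1$ knots. Lemma~\ref{lem:low}(i) gives
$R(T)\gtrsim k\log\log(16n/k)$.\qed

\section{Proofs for Section~\ref{sec:tools}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:up}(i)]
Let $N=N(T,1/2)\ge2$, and let $\theta^*\in T$ be nearest to $\theta_0$. Put
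\[
G(\rho)=\sup\{\langle\xi,\theta-\theta^*\rangle:\theta\in T,\
\|\theta-\theta^*\|\le\rho\}\ge0.
\]
The index set is covered by $N^j$ sets of diameter $2^{1-j}\rho$. Dudley's
bound and Gaussian concentration give $\E G(\rho)^4\le C\rho^4\log^2N$. For
$0<\kappa<1/4$, let $\rho_j=2^j\sqrt{\log N}/\kappa$. Then
\[
Z:=\sup_{\theta\in T}\big\{2\langle\xi,\theta-\theta^*\rangle
-\kappa\|\theta-\theta^*\|^2\big\}
\le2G(\rho_0)+\sum_{j\ge1}\big(2G(\rho_j)-\kappa\rho_j^2/4\big)_+.
\]
Using $(a-b)_+\le a^4/b^3$ for $a\ge0$ and $b>0$, we get
$\E Z\le C\kappa^{-1}\log N$. The inequality
$\|Y-\widehat\theta\|\le\|Y-\theta^*\|$ yields
\[
(1-2\kappa)\|\widehat\theta-\theta_0\|^2\le(1+2\kappa)\|\theta^*-\theta_0\|^2+Z.
\]
Choose $\kappa$ small in terms of $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:up}(ii)]
By the minimax theorem \cite[Chapter 4 and Appendix A]{Joh}, $R(T)$ is the
supremum of the Bayes risks of finitely supported priors on $T$. Let $\theta$
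have such a prior. Let $\mathrm{mmse}(\alpha)$ be the Bayes risk for $\theta$
given $\sqrt\alpha\,\theta+\xi$. This function is non-increasing, and by
\cite{GSV} the mutual information $I(\theta;\sqrt\alpha\,\theta+\xi)$ has
derivative $\mathrm{mmse}(\alpha)/2$.

Fix $0<\alpha<1/2$. Let $X=\sqrt\alpha\,\theta+\xi$ and
$X'=\sqrt{1-\alpha}\,\theta+\xi'$, with independent standard noises. The pair
$(X,X')$ is equivalent to one observation $Y$. Hence
\begin{equation}\label{eq:immse}
\tfrac12(1-\alpha)\,\mathrm{mmse}(1)\le\tfrac12\int_\alpha^1\mathrm{mmse}
=I(\theta;X'\mid X).
\end{equation}
By part (i) and scaling, the LSE $\widetilde\theta$ based on $X/\sqrt\alpha$
satisfies $\E\|\widetilde\theta-\theta\|^2\le C_0\Lambda/\alpha$, where $C_0$
depends only on $A(1/2)$. Let $J\ge0$ be the least integer with
$\|\widetilde\theta-\theta\|\le2^J\sqrt\Lambda/\alpha$. Then
$J\le\alpha^2\|\widetilde\theta-\theta\|^2/\Lambda$, so $\E J\le C_0\alpha$.

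Given $(X,J)$, the possible values of $\theta$ form a set of diameter at most
$2^{J+1}\sqrt\Lambda/\alpha$. Partition it into at most
$N(T,1/2)^JN(T,\alpha^2/2)$ sets of diameter at most $\alpha\sqrt\Lambda$. Let
$V$ be the index of the set that contains $\theta$. Writing $\mathsf H$ for
Shannon entropy, the chain rule gives
\[
I(\theta;X'\mid X)\le\mathsf H(J)+\mathsf H(V\mid X,J)+I(\theta;X'\mid X,J,V).
\]
The first term is at most $(1+\E J)\log2$, by comparison with a geometric law.
The second is at most $(1+C_0\alpha)\Lambda+C(A,\alpha)$. The third is at most
the largest Kullback--Leibler divergence within one set of the partition, which
is at most $\alpha^2\Lambda/2$. Insert these bounds in \eqref{eq:immse} and
take $\alpha$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
First let $x$ be uniform on the standard basis of $\R^M$, and observe
$\tau x+\xi$, where $\tau^2=\kappa\log M$ for a fixed $\kappa\in(0,2)$. The
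Bayes risk $b_M$ for $x$ is one minus the expected posterior probability of the
true index. If that index is $1$, this probability is at most
$\exp\{\tau(\tau+\xi_1-\max_{\ell\ge2}\xi_\ell)\}$, which tends to zero in
probability. Hence $b_M\to1$. Also $b_M>0$ for each $M\ge2$, so
$\inf_Mb_M>0$.

Now let $x\in\R^{qM}$ consist of $q$ independent copies, so that its Bayes risk
is $qb_M$. Let $V$ be the matrix with columns $v_{i,\ell}$. Put
$\tau'=\tau/\sqrt{1+\eps}$ and $\theta=\tau'(\theta^\circ+Vx)$. The matrix
$V/\sqrt{1+\eps}$ is a contraction. Applying it to $\tau x+\xi$, and adding
$\tau'\theta^\circ$ and independent Gaussian noise, produces an observation
with law $N(\theta,I_n)$. The Bayes risk for $x$ from that observation is
therefore at least $qb_M$. Since posterior means are linear, the Bayes risk for
$\theta$ is at least
\[
\frac{1-\eps}{1+\eps}\,\kappa\,b_M\,q\log M.
\]
Taking $\kappa=1$ proves (i).

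For (ii), take $\kappa=2-\eps/2$, so that
$\kappa(1-\eps)/(1+\eps)\ge2-9\eps/2$. Move each support point by at most
$\tau/M$ into $T$. This changes each law of the observation by $O(\tau/M)$ in
total variation. Both priors, and hence both posterior means, lie in a ball of
radius $O(\sqrt q\,\tau)$. So the Bayes risk changes by $O(q\tau^3/M)=o(1)$.
\end{proof}

\section{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
Let $\|\cdot\|_I$ be the Euclidean norm on the coordinates in $I=(n/4,3n/4]$.
For the lower bounds, take $\Delta=\fl{n/3}$. The difference of two members of
$\Theta_\Delta(d,d_0,k)$ is a polynomial on the first $\Delta$ and on the last
$\Delta$ coordinates. By \eqref{eq:poly} and the equivalence of norms on
polynomials, $\|\theta-\theta'\|\le C(d)\|\theta-\theta'\|_I$ on this class.
Replacing an estimator by a $\|\cdot\|_I$-nearest member of the class
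multiplies its loss by at most four. Proposition~\ref{prop:lower} now gives all
three lower bounds. For $k>k_1$, the upper bounds follow from
Theorem~\ref{thm:upper} with $\Delta=d+1$.

Let $k\le k_1$ and $\Delta=\fl{n/(4k)}$. Consider the $k^2$ index windows
$(a\Delta,n-b\Delta]$ with $0\le a,b<k$. Each contains $I$. There are fewer
than $k$ knots, so for some $a,b$ neither of the index ranges
$(a\Delta,(a+1)\Delta)$ and $(n-(b+1)\Delta,n-b\Delta)$ contains a knot. On
that window the signal belongs to $\Theta_\Delta(d,d_0,k)$, with the length of
the window as sample size. By Theorem~\ref{thm:upper}, the LSE on that window
has risk at most $C(d)$.

Draw an independent $\xi'\sim N(0,I_n)$. Then $Y+\xi'$ and $Y-\xi'$ are
independent observations with variance two. Compute the $k^2$ LSEs from the
first, and restrict them to $I$. Among these restrictions, choose one nearest
to the second observation. Lemma~\ref{lem:up}(i), applied conditionally to this
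finite set, bounds the risk by $C(d)$. Averaging over $\xi'$ removes the
randomization.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:per}]
One of the $k$ indices $\fl{jn/k}$, $0\le j<k$, is at cyclic distance at least
$\Delta=\fl{n/(3k)}$ from all knots. So $T$ is contained in the union of $k$
cyclic shifts of $\Theta_\Delta(d,d_0,k)$. The upper bounds follow from
Proposition~\ref{prop:cover} and Lemmas~\ref{lem:transfer} and~\ref{lem:up}.

For the lower bound we may assume that $k_1<k\le k_0$, which forces
$s=d_0+1\ge1$. Let $\chi_p$ be the $1$-periodic function equal to
$-\mathrm{Ber}_{p+1}/(p+1)$ on $(0,1]$, where $\mathrm{Ber}_{p+1}$ is the
Bernoulli polynomial. On $(-1,1)$,
\[
\chi_p(x)=x_+^p-\mathrm{Ber}_{p+1}(x+1)/(p+1).
\]
Also $\chi_p'=p\chi_{p-1}$ off the integers, so \eqref{eq:taylor} holds with
$\chi_p$ in place of $x_+^p$. A linear combination of translates of
$\chi_0,\dots,\chi_d$ is piecewise of degree at most $d$ exactly when the
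coefficients of $\chi_d$ sum to zero.

Replace each $x_+^p$ by $\chi_p$ in \eqref{eq:g}. The result differs from the
periodic extension of $g$ by a periodic polynomial, that is, by a constant. In
particular, its coefficients of $\chi_d$ sum to zero. Make the same replacement
in $f_\circ$ and in \eqref{eq:f}, and correct $f$ by this constant.

If $s<d$, then $f$ and $f_\circ$ are periodic splines of degree at most $d$. If
$s=d$, then $d\ge2$, because the case $(1,0,3)$ is excluded. So $m_1\ge2$, and
at the last anchor we replace $A$ by $(1-m_1)A$, in $f_\circ$, in $f$ and in
the definition of $\delta_{m_1}$. The coefficients of $\chi_d$ then sum to zero
again. In both cases the estimates of Appendix~\ref{app:fixed} give
$\|f-f_\circ-g\|_n\le Cn^{-1/20}$, and Lemma~\ref{lem:low}(ii) applies as
before.
\end{proof}

\end{document}
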